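# Data Complexity Estimates for Operators with Values in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curse of data complexity for $C^k$ operators is proved for scalar functionals, and operators inherit it by inclusion. We ask whether operators are in fact harder to learn than functionals. For Gaussian inputs with standard deviations of order $j^{-\alpha}$, the answer depends on the geometry of the output space as soon as $k\ge 3$. For the spaces below we show that the sampling $n$-width is $(\log n)^{\beta-k\alpha}$, up to a power of $\log\log n$. For every $L^q$ with $1\le q<\infty$, and all of its subspaces, $\beta=1$, as for functionals. For $L^\infty$ and spaces of continuous functions, $\beta=k/2$. For the worst quotient of $L^q$, $\beta=\max\{1,\frac k\pi\arcsin|1-\frac2q|\}$. Hence every exponent between the two extremes occurs. The upper bounds use training sets made of random sumsets, and the intermediate lower bounds use mixtures of complex Gaussians. As a consequence, for $L^q$ outputs with $q\neq2$ and $k$ large, no method that predicts in the span of its training outputs is optimal.

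## 1 Introduction

Operator learning approximates a map between function spaces from finitely many input/output pairs. The norm on the outputs comes from the application. It may be $L^2$ for an energy, $L^1$ for a conserved density, $W^{1,q}$ for a nonlinear diffusion, or the supremum norm for a pointwise guarantee. It is natural to want to know how this choice affects the amount of data required.

Kovachki, Lanthaler and Mhaskar [14] proved a curse of data complexity for $k$ times Fréchet differentiable operators. For Gaussian inputs whose principal standard deviations decay like $j^{-\alpha}$, they bound the sampling $n$-width in $L^p_\mu$ from below by a multiple of $(\log n)^{-(\alpha+3)k}$. Their theorem is about real-valued functionals, and it extends to any output space by restriction to a line.

Later work on operators of finite smoothness has concentrated on Hilbert outputs. Adcock, Griebel and Maier [2, 3] treat Gaussian Sobolev classes in $L^2_\mu$. Adcock, Maier and Parhi [4] study Lipschitz and Hölder classes with noisy data. The closest sharp result is due to Liu [17], who shows that the best fixed training set for Lipschitz maps between Hilbert spaces gives an $L^2_\mu$ error of order $(\log n)^{1/2-\alpha}$, whatever the output dimension. This is the quantization rate of the input measure; compare [6]. Banach outputs have been studied for holomorphic operators [1], where the rates are algebraic.

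The present paper asks whether the passage to functionals in [14] loses anything: *can an operator require substantially more data than a functional of the same smoothness, and for which output spaces?* In the uniform setting of [14] it cannot, because the error at the worst input is detected by a single linear functional on the output space. In the Gaussian setting, different inputs may need different functionals.

We determine the exponent in the following cases. For $k\ge2$ and every $1\le p<\infty$, the sampling width $s_n(\mathcal Y)$ of $\mathcal Y$-valued $C^k$ operators satisfies
$$
c\,(\log n)^{\beta-k\alpha}\le s_n(\mathcal Y)\le C\Big(\frac{\log n}{\log\log n}\Big)^{\beta-k\alpha},
$$
with $\beta$ given by this table.

| Output space $\mathcal Y$ | $\beta$ |
|---|---|
| $\mathbb R$, $L^q$, any nonzero subspace of $L^q$ ($1\le q<\infty$) | $1$ |
| the worst quotient $\mathcal Q_q$ of $L^q$ ($1<q<\infty$) | $\max\{1,\frac k\pi\arcsin\lvert1-\frac2q\rvert\}$ |
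| $C([0,1])$, $L^\infty$, any space containing the $\ell_\infty^m$ uniformly | $k/2$ |

Every Banach space obeys the lower bound of the first row and the upper bound of the last. So the output space does not affect the exponent when $k=2$. When $k\ge3$, every value in $[1,k/2)$ occurs for a uniformly convex and uniformly smooth space.

**Lower bounds.** We construct a slowly varying map into $L^q$ whose value at each point is far from the span of all its values at distant points. Dividing by the span of the training outputs gives an operator that vanishes on the data and is large elsewhere.

The angle $\arcsin|1-2/q|$ is classical in the $L^q$ theory of Gaussian semigroups [16, 21], as is the use of complex Gaussians to detect it. It enters the upper Bernstein–Markov estimate of Eskenazis and Ivanisvili [8]; see also the related counterexamples in [22]. Here it is the exact exponent of a sampling width, with no restriction on the decoder. The two extreme values of $\beta$ have finite-dimensional analogues: the factor $d$ for integration [9] and the factor $d^{k/2}$ for uniform recovery [13].

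**Upper bounds.** We show that a random sumset integrates $C^k$ operators against any fixed test function, uniformly over the operators. A union of such sumsets handles a doubly exponential number of test functions at once. For $L^q$ outputs, the test function can be chosen separately for each output coordinate. For quotients it must be chosen by a linear rule, and this accounts for the second row.

The argument combines Lindeberg's replacement method, as used in iterated cubature [18], with the Mazur map technique for Poincaré inequalities [19] and Schechtman's empirical method [20].

### 1.1 Outline

Section 2 fixes the setting and derives the lower bounds from two finite-dimensional propositions. Section 3 derives the upper bounds, and Section 4 concludes. Appendix A contains a lemma used in both parts. The remaining proofs are in Appendices B and C.

## 2 Lower data complexity bounds

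### 2.1 Sampling widths with Banach-valued data

Fix an integer $k\ge2$ and numbers $1\le p<\infty$ and $\alpha>1/2$. Let $\mathcal X$ be a real Hilbert space with orthonormal basis $(e_j)$, and let $\mu$ be the law of
$$
u=\sum_{j\ge1}\sigma_j\xi_je_j,\qquad \sigma_j\asymp j^{-\alpha},
$$
where the $\xi_j$ are independent standard Gaussians.

For a real Banach space $\mathcal Y\ne\{0\}$, let $\mathsf U(\mathcal Y)$ be the set of $k$ times continuously Fréchet differentiable maps $\mathcal G:\mathcal X\to\mathcal Y$ with $\|D^\ell\mathcal G(u)\|\le1$ for all $u$ and $0\le\ell\le k$. The sampling $n$-width is
$$
s_n(\mathcal Y)=\inf_{Z,\mathcal D}\ \sup_{\mathcal G\in\mathsf U(\mathcal Y)}\|\mathcal G-\mathcal D(\mathcal G|_Z)\|_{L^p_\mu(\mathcal X;\mathcal Y)}.
$$
Here $Z\subset\mathcal X$ has at most $n$ points and the decoder $\mathcal D$ is arbitrary. Each sample reveals a whole element of $\mathcal Y$.

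Let $r(Z)$ be the supremum of $\|\mathcal G\|_{L^p_\mu}$ over those $\mathcal G\in\mathsf U(\mathcal Y)$ that vanish on $Z$. Then
$$
\inf_{|Z|\le n}r(Z)\le s_n(\mathcal Y)\le2\inf_{|Z|\le n}r(Z).\tag{2.1}
$$
The first inequality holds because such $\mathcal G$ and $-\mathcal G$ give the same data. For the second, decode by any interpolant in $\mathsf U(\mathcal Y)$.

We write $L^q=L^q(0,1)$, and $q'$ for the conjugate exponent. For $1<q<\infty$, set
$$
\theta_q=\frac1\pi\arcsin\Big|1-\frac2q\Big|=\frac1\pi\arctan\frac{|q-2|}{2\sqrt{q-1}}\in\Big[0,\frac12\Big).
$$
Fix a countable dense subset of $L^q$, let $E_1,E_2,\dots$ be the spans of its finite subsets, and define
$$
\mathcal Q_q=\Big(\bigoplus_{m\ge1}L^q/E_m\Big)_{\ell_q}.
$$
This is a quotient of $\ell_q(L^q)\cong L^q$. It is therefore separable, uniformly convex and uniformly smooth.

Constants $c,C>0$ may depend on $k,p,q,\mu$ and $\mathcal Y$. They never depend on $n$ or on the auxiliary dimension $d$, both of which are assumed large.

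### 2.2 Bounds for maps on $\mathbb R^d$

The first proposition gives the two extreme exponents by standard constructions.

**Proposition 2.1.** *Let $S\subset\mathbb R^d$ be finite and let $O=\{x:\operatorname{dist}(x,S)\ge2\sqrt d\}$.*

*(a) There is a smooth $f:\mathbb R^d\to[0,1]$ with $f=0$ on $S$ and $f=1$ on $O$, such that $\|Df\|\le Cd^{-1/2}$ and $\|D^\ell f\|\le C/d$ for $2\le\ell\le k$.*

*(b) For every compact $O'\subset O$ there are $m$ and a smooth $f:\mathbb R^d\to\ell_\infty^m$ with $f=0$ on $S$ and $\|f\|=1$ on $O'$, such that $\|D^\ell f\|\le Cd^{-\ell/2}$ for $0\le\ell\le k$.*

The intermediate exponents come from the next proposition.

**Proposition 2.2.** *Let $1<q<\infty$ with $q\ne2$. There is $\Phi\in C^k(\mathbb R^d;L^q)$ with $\|D^\ell\Phi\|\le Cd^{-\ell\theta_q}$ for $0\le\ell\le k$, such that for every $x\in\mathbb R^d$,*
$$
\operatorname{dist}\Big(\Phi(x),\ \operatorname{span}\{\Phi(y):|y-x|\ge2\sqrt d\}\Big)\ge c.
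$$

#### 2.2.1 Overview of the proof of Proposition 2.2

We look for bounded functionals $\Lambda_x$ such that $\Lambda_x\Phi(y)$ is a bump function of $y-x$. The kernel $e^{-\zeta|x-y|^2}$ is the pairing of translates of unit vectors in $L^q$ and $L^{q'}$ whenever $|\arg\zeta|\le\pi\theta_q$.

Mixtures over this sector can decay much faster than a Gaussian. We use one that varies on the length scale $d^{\theta_q}$ and is already exponentially small in $d$ at distance $\sqrt d$. Its tail is then removed exactly, using plane waves. The details are in Appendix B.

### 2.3 Bounds for spaces of operators

**Theorem 2.3.** *The bound $s_n(\mathcal Y)\ge c(\log n)^{\beta-k\alpha}$ holds with*

*(a) $\beta=1$, for every $\mathcal Y$;*

*(b) $\beta=k/2$, if the spaces $\ell_\infty^m$ embed linearly in $\mathcal Y$ with bounded distortion;*

*(c) $\beta=\max\{1,k\theta_q\}$, if $\mathcal Y=\mathcal Q_q$ and $1<q<\infty$.*

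*Proof.* Let $|Z|\le n$ and $d=\lceil\log n\rceil$. The linear map
$$
x(u)=20\big(\langle u,e_j\rangle/\sigma_j\big)_{j\le d}
$$
has norm at most $Cd^\alpha$. Put $S=x(Z)$ and let $O$ be as in Proposition 2.1.

A ball of radius $b$ in $\mathbb R^d$ has volume at most $(2\pi eb^2/d)^{d/2}$. So a ball of radius $\sqrt d/10$ has standard Gaussian measure at most $(e/100)^{d/2}$, and
$$
\mu\{x(u)\in O\}\ge1-n(e/100)^{d/2}\ge\tfrac12 .\tag{2.2}
$$

For (a) and (b), take $\mathcal G(u)=c\,d^{\beta-k\alpha}f(x(u))$ with $f$ from Proposition 2.1. In (b), choose $O'$ of probability at least $1/4$. Since $k\ge2$ and $\alpha>1/2$, the chain rule gives $\mathcal G\in\mathsf U(\mathcal Y)$ for small $c$. This operator vanishes on $Z$, so (2.1) and (2.2) give the claim.

For (c), by (a) it suffices to prove the bound with $\beta=k\theta_q$ and $q\neq2$. Since $\theta_q<\alpha$,
$$
\mathcal G_0(u)=c\,d^{k\theta_q-k\alpha}\,\Phi(x(u))
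$$
belongs to $\mathsf U(L^q)$. Let $E=\operatorname{span}\mathcal G_0(Z)$. The image of $\mathcal G_0$ in $L^q/E$ vanishes on $Z$. By Proposition 2.2, its norm is at least $c\,d^{k\theta_q-k\alpha}$ whenever $x(u)\in O$.

It remains to embed $L^q/E$ in $\mathcal Q_q$. Take a basis $(b_i)$ of $E$ and biorthogonal functionals $b_i^*$ on $L^q$. Choose $b_i'$ in the fixed dense set with $\sum_i\|b_i^*\|\|b_i-b_i'\|\le1/2$. The automorphism $I+\sum_ib_i^*\otimes(b_i'-b_i)$ maps $E$ onto some $E_m$. It induces an isomorphism $L^q/E\to L^q/E_m$ of distortion at most $3$. ∎

The operator $\mathcal G_0$ does not depend on $Z$. The proof therefore also gives a statement about $L^q$ itself.

**Corollary 2.4.** *Let $1<q<\infty$ with $q\ne2$. For each large $n$ there is $\mathcal G_0\in\mathsf U(L^q)$ such that, for every $Z$ with $|Z|\le n$,*
$$
\mathbb E_{u\sim\mu}\operatorname{dist}\big(\mathcal G_0(u),\operatorname{span}\mathcal G_0(Z)\big)\ge c(\log n)^{k\theta_q-k\alpha}.
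$$

## 3 Upper data complexity bounds

**Main result.** All exponents in Theorem 2.3 are sharp.

**Theorem 3.1.** *The bound $s_n(\mathcal Y)\le C(\log n/\log\log n)^{\beta-k\alpha}$ holds with*

*(a) $\beta=k/2$, for every $\mathcal Y$;*

*(b) $\beta=1$, if $\mathcal Y$ is a subspace of $L^q$ and $1\le q<\infty$;*

*(c) $\beta=\max\{1,k\theta_q\}$, if $\mathcal Y$ is a quotient of $L^q$ and $1<q<\infty$.*

Part (b) covers the Lebesgue spaces and the integer-order Sobolev spaces $W^{s,q}$ on any Euclidean domain, for $q<\infty$.

**Remark 3.2.** Many methods predict in the span of their training outputs. Examples are nearest neighbours, polynomial least squares, regression with a scalar kernel, and networks whose output basis consists of empirical principal components. By Corollary 2.4 and Theorem 3.1(b), all of them have a suboptimal exponent for $L^q$ outputs once $k\theta_q>1$. This holds even if their inputs are chosen randomly or adaptively. For $q=4$ the condition is $k\ge7$. Since $L^1$ contains $L^q$ isometrically for $1<q<2$, the conclusion holds for $L^1$ outputs whenever $k\ge3$.

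### 3.1 Reduction to finite dimension

Fix a large integer $d$ and put
$$
\varepsilon=d^{1-k\alpha},\qquad\tau=d^{1/2-\alpha}.
$$
Let $N$ be a fixed positive integer power of $d$ with $N^{1/2-\alpha}\le\varepsilon$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and write $\|\cdot\|_q$ for scalar or Bochner $L^q(\gamma)$ norms. Define
$$
Tx=\sum_{j=1}^N\sigma_{d+j}x_je_{d+j}.
$$
Then $\|T\|\le Cd^{-\alpha}\le1$, and $\int\|Tx\|^s\,d\gamma\le C_s\tau^s$ for every $s>0$.

Call $F\in C^k(\mathbb R^N;\mathcal Y)$ *admissible* if $\|F\|\le1$ and
$$
\|D^\ell F(x)[w_1,\dots,w_\ell]\|\le\|Tw_1\|\cdots\|Tw_\ell\|\qquad(1\le\ell\le k).
$$

**Lemma 3.3.** *For every finite $S\subset\mathbb R^N$ there is $Z\subset\mathcal X$ with $|Z|\le e^{Cd\log d}|S|$ and*
$$
r(Z)\le C\varepsilon+C\sup\{\|F\|_1:\ F\text{ admissible},\ F|_S=0\}.
$$

### 3.2 Random sumsets

Draw independent vectors $z_{ij}\sim\gamma$ for $1\le i\le d$ and $1\le j\le R$. The associated *random sumset* is
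$$
S=\big\{d^{-1/2}(z_{1j_1}+\dots+z_{dj_d}):1\le j_1,\dots,j_d\le R\big\}.
$$
We regard the array $(z_{ij})$ as part of $S$.

In Appendix C.2 we define two seminorms, $A_S(F)$ for $\mathcal Y$-valued $F$ and $B_S(h)$ for $\mathcal Y^*$-valued $h$. They are respectively the $L^q$ norm and the $L^{q'}$ norm of a linear expression with scalar coefficients. In particular, $A_S^q$ is additive over the coordinates of an $\ell_q^m$-valued map. Likewise, when $q'<\infty$, $B_S^{q'}$ of an $L^{q'}$-valued polynomial is the integral of its values on the scalar components.

**Proposition 3.4.** *Let $1\le q<\infty$, and let $R$ be a sufficiently large fixed power of $d$.*

*(i) If $F$ is admissible and vanishes on $S$, and $h$ is continuous with polynomial growth, then*
$$
\Big|\int\langle F,h\rangle\,d\gamma\Big|\le\varepsilon A_S(F)B_S(h).
$$

*(ii) There is an event of probability at least $0.9$ on which $A_S(F)\le C$ for all admissible $F$. On this event we call $S$ regular.*

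*(iii) If $q>1$, every fixed scalar $h$ as in (i) satisfies $\mathbb EB_S(h)^{q'}\le3\|h\|_{q'}^{q'}$.*

*(iv) Let $q=1$, and let $h$ be a fixed scalar $2\sqrt d$-Lipschitz function with $|h|\le1$ and support in $\{|x|\le2N\}$. Then $B_S(h)\le1$ with probability at least $0.9$.*

### 3.3 Test functions

Let $\mathcal P_d$ be the space of polynomials on $\mathbb R^N$ of degree at most $d$. Its dimension $M$ is at most $(N+1)^d\le e^{Cd\log d}$.

For independent $x,x'\sim\gamma$, write $x_\phi=x\cos\phi+x'\sin\phi$. With $\phi=d^{-1/2}$, define
$$
\omega(F)^q=\mathbb E\|F(x_\phi)-F(x)\|^q+\mathbb E\big[\|F(x)\|^q1_{|x|>N}\big].
$$
The first two lemmas serve $L^q$ outputs, and the third serves quotients.

**Lemma 3.5.** *Let $1\le q<\infty$. There is a family $\mathcal H$ of at most $e^{CM}$ continuous, compactly supported functions with $\|h\|_{q'}\le1$, such that*
$$
\|g\|_q\le2\max_{h\in\mathcal H}\Big|\int gh\,d\gamma\Big|+C\omega(g)\qquad\text{for all scalar }g\in L^q(\gamma).
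$$
*If $q=1$, its members satisfy the hypotheses of Proposition 3.4(iv).*

**Lemma 3.6.** *Let $1\le q<\infty$ and $\eta>0$. Every admissible $F$ satisfies $\omega(F)\le\eta\|F\|_q+C_\eta\varepsilon$.*

**Lemma 3.7.** *Let $1<q<\infty$. There is a linear map $V:L^q(\gamma)\to\mathcal P_d$ with a symmetric polynomial kernel and $\|V\|_{q\to q}\le C$, such that*
$$
\|F-VF\|_q\le Cd^{k\theta_q-k\alpha}
$$
*for every admissible $F$ with values in a quotient of $L^q$.*

### 3.4 Proof of Theorem 3.1

In each case we find $S_*\subset\mathbb R^N$ with $|S_*|\le e^{Cd\log d}$, such that every admissible $F$ vanishing on $S_*$ has $\|F\|_1\le Cd^{\beta-k\alpha}$. The theorem then follows from Lemma 3.3 and (2.1), with $d=\lfloor c\log n/\log\log n\rfloor$.

**Part (a).** Take $S_*=\{\delta\mathbf a:\mathbf a\in\mathbb N_0^N,\ |\mathbf a|_1<k\}$. This set is unisolvent for polynomials of degree less than $k$.

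Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $k-1$. Then $\|P\|=O(\delta^k)$ on $S_*$. For fixed $d$, all coefficients of $P$ are therefore $O(\delta)$ as $\delta\to0$, uniformly in $F$. Since $\|F(x)-P(x)\|\le\|Tx\|^k$, a small $\delta$ gives $\|F\|_1\le C\tau^k=Cd^{k/2-k\alpha}$.

**Part (b).** Fix $h\in\mathcal H$. By Proposition 3.4 and Markov's inequality, with probability at least $0.8$ a random sumset is regular and has $B_S(h)\le30$.

Draw $J=\lceil CM\rceil$ independent sumsets. By Hoeffding's inequality and a union bound over $\mathcal H$, there is a realization in which, for every $h\in\mathcal H$, at least $J/2$ of them have both properties. Let $\mathcal S$ be the list of the regular ones, and let $S_*$ be their union.

Let $g$ be a scalar admissible function vanishing on $S_*$. Raise Proposition 3.4(i) to the power $q$ and average over the sumsets that are good for $h$. This gives
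$$
\max_{h\in\mathcal H}\Big|\int gh\,d\gamma\Big|^q\le(30\varepsilon)^q\,\frac2J\sum_{S\in\mathcal S}A_S(g)^q .
$$
By Lemma 3.5,
$$
\|g\|_q^q\le\frac{C\varepsilon^q}J\sum_{S\in\mathcal S}A_S(g)^q+C\omega(g)^q.\tag{3.1}
$$

Now let $F$ be admissible, $\ell_q^m$-valued and zero on $S_*$. Sum (3.1) over its coordinates and use regularity. We obtain $\|F\|_q\le C\varepsilon+C\omega(F)$, with constants independent of $m$. Lemma 3.6 with small $\eta$ absorbs the last term, so $\|F\|_q\le C\varepsilon$.

For $L^q$-valued $F$, apply this bound after composing with the dyadic conditional expectations on $(0,1)$. These are contractions onto isometric copies of $\ell_q^m$ and converge strongly to the identity. Dominated convergence completes the proof.

**Part (c).** We first find regular sumsets $S_1,\dots,S_J$, with $J\le CM^{2q'+1}$, such that
$$
\Big(\frac1J\sum_{j=1}^JB_{S_j}(h)^{q'}\Big)^{1/q'}\le10\|h\|_{q'}\qquad\text{for all }h\in\mathcal P_d.\tag{3.2}
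$$
Let $h_1,\dots,h_M$ be an Auerbach basis of $(\mathcal P_d,\|\cdot\|_{q'})$. Then $B_S(h)\le\|h\|_{q'}\sum_iB_S(h_i)$, and the sum has expectation at most $3M$.

Condition on the event that $S$ is regular and this sum is at most $30M$. The event has probability at least $0.8$. For a unit vector $h$, the variable $B_S(h)^{q'}$ then has mean at most $4$ and is bounded by $(30M)^{q'}$.

Draw $J$ independent sumsets from the conditional law, with $J$ a large multiple of $M^{2q'+1}$. By Hoeffding's inequality, for some realization the empirical mean is at most $5$ at every point of a $\frac12$-net of the unit sphere with at most $5^M$ elements. The left side of (3.2) is a seminorm, so (3.2) follows.

Let $S_*=\bigcup_jS_j$, and let $F$ be admissible and zero on $S_*$. Choose $h_0\in L^{q'}(\gamma;\mathcal Y^*)$ of norm one with $\int\langle VF,h_0\rangle\,d\gamma\ge\frac12\|VF\|_q$, and put $h=Vh_0$.

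The dual $\mathcal Y^*$ is a subspace of $L^{q'}$. Fubini's theorem therefore gives $\|h\|_{q'}\le C$ and extends (3.2) to $\mathcal Y^*$-valued polynomials. Hence $B_{S_j}(h)\le C$ for some $j$, and Proposition 3.4 gives
$$
\|VF\|_q\le2\int\langle F,h\rangle\,d\gamma\le C\varepsilon.
$$
With Lemma 3.7 we conclude that $\|F\|_q\le C(d^{1-k\alpha}+d^{k\theta_q-k\alpha})$. ∎

## 4 Conclusion

We have determined the exponent of the Gaussian sampling width of $C^k$ operators for all Lebesgue output spaces. Operators into $L^q$ with $q<\infty$ have the exponent of functionals. From three derivatives on, operators into $L^\infty$ are strictly harder. Quotients of $L^q$ fill the whole interval between these two cases, so uniform convexity and uniform smoothness of the output space do not guarantee the scalar exponent.

Our upper and lower bounds differ by a power of $\log\log n$, which we have not removed. We also have no formula for the exponent of a general Banach space. Finally, the upper bounds concern information only, and we make no claim about the cost of computing the decoder.

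## Appendix A. Mixtures of complex exponentials

The lower bound uses the following lemma with $\rho=2\theta_q$, and the upper bound uses it with $\rho=1-2\theta_q$.

**Lemma A.1.** *Let $0<\rho\le1$ and $m\in\mathbb N$. There is $\psi:[0,\infty)\to\mathbb R$ with $\psi(0)=1$ and the following property. For every $b\ge1$ there is a complex measure $\lambda_b$, carried by $\{|\arg\zeta|<\pi\rho/2,\ \operatorname{Re}\zeta\ge b^\rho\}$, such that*
$$
\psi(s)=\int e^{-s\zeta}\,d\lambda_b(\zeta),\qquad\int|\zeta|^m\,d|\lambda_b|(\zeta)\le C_me^b.
$$
*In particular, $|\psi(s)|\le C_m\exp(b-sb^\rho)$.*

*Proof.* Set
$$
\psi(s)=\frac{(m+1)!}{2\pi i}\int_{\operatorname{Re}z=b}e^{z-sz^\rho}z^{-m-2}\,dz.
$$
Cauchy's theorem shows that this does not depend on $b$. Conjugation shows that it is real, and Laplace inversion gives $\psi(0)=1$.

Let $\lambda_b$ be the image of $\frac{(m+1)!}{2\pi i}e^zz^{-m-2}dz$ under $z\mapsto z^\rho$. Concavity of $\log\cos$ gives $\operatorname{Re}z^\rho\ge(\operatorname{Re}z)^\rho$. The moment bound follows from $|z^\rho|\le|z|$ and $\int_{\operatorname{Re}z=b}|z|^{-2}|dz|\le\pi$. ∎

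## Appendix B. Lower bounds in finite dimension

### B.1 Proof of Proposition 2.1

For (a), we use Lasry–Lions regularization [15]. It approximates a bounded $1$-Lipschitz function on a Hilbert space, within any $\delta>0$, by a $1$-Lipschitz function whose gradient is $(C/\delta)$-Lipschitz, with $C$ absolute.

Apply it to $f_0=\min\{\operatorname{dist}(\cdot,S),2\sqrt d\}$ with $\delta=\sqrt d/4$, and call the result $f_1$. Let $f_2(x)=\mathbb Ef_1(x+\xi/4)$, where $\xi$ is standard Gaussian in $\mathbb R^d$. Then $|f_2-f_0|\le\sqrt d/2$ and $\|Df_2\|\le1$.

Directional derivatives of the Gaussian density have $L^1$ norms independent of $d$. Placing $\ell-2$ derivatives on the density gives $\|D^\ell f_2\|\le Cd^{-1/2}$ for $2\le\ell\le k$. Now take $f=\chi(f_2/\sqrt d)$, where $\chi:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,\frac12]$ and equals $1$ on $[\frac32,\infty)$. The chain rule gives the claim.

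For (b), choose a $\sqrt d$-net $y_1,\dots,y_m\in O'$ of $O'$. Take $f(x)=(\chi(|x-y_i|^2/d))_{i\le m}$, where now $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[4,\infty)$. ∎

### B.2 Proof of Proposition 2.2

Write $\theta=\theta_q$ and $m=\lceil(k+1)q\rceil$. We may construct $\Phi$ in any separable complex $L^q$ space, since such a space embeds in real $L^q$ with distortion at most $2$. We bound derivatives up to order $k+1$, which ensures that $\Phi$ is $C^k$.

**Step 1: complex Gaussians.** As $t$ ranges over $[-\sqrt{q-1},\sqrt{q-1}]$, the argument of
$$
(1+it)(q-1-it)=q-1+t^2+i(q-2)t
$$
ranges monotonically over $[-\pi\theta,\pi\theta]$. So each $\zeta\ne0$ with $|\arg\zeta|\le\pi\theta$ can be written as $\zeta=\frac aq(1+it)(q-1-it)$, with such a $t$ and with $a\asymp|\zeta|$. For $v\in\mathbb R^d$, put
$$
f_\zeta(v)=\Big(\frac{qa}\pi\Big)^{\frac d{2q}}e^{-a(1+it)|v|^2},\qquad
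f^*_\zeta(v)=\Big(\frac{qa}\pi\Big)^{\frac d{2q'}}e^{-a(q-1-it)|v|^2}.
$$
These are unit vectors in $L^q(\mathbb R^d)$ and $L^{q'}(\mathbb R^d)$. The two coefficients in the exponents add up to the real number $qa$. Completing the square therefore gives
$$
\int f_\zeta(v-y)f_\zeta^*(v-x)\,dv=e^{-\zeta|x-y|^2}.\tag{B.1}
$$
For a unit vector $e$, rotation invariance reduces $\|\partial_e^\ell f_\zeta\|_{L^q}$ to a one-dimensional integral, which is at most $C_\ell|\zeta|^{\ell/2}$. Polarization gives the same bound for mixed derivatives.

**Step 2: mixing.** Take $\psi$ from Lemma A.1 with $\rho=2\theta$. Let $\delta=\kappa d^{-2\theta}$, where the constant $\kappa\ge1$ is chosen below, and put $\Psi(y)=\psi(\delta|y|^2)$. Define
$$
\Phi_1(y)(\zeta,v)=f_{\delta\zeta}(v-y)\quad\text{in }L^q(|\lambda_1|\otimes dv).
$$
By Step 1 and the moment bound, $\|D^\ell\Phi_1\|\le C\delta^{\ell/2}$ for $\ell\le k+1$. The functional
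$$
\Lambda^1_xH=\iint H(\zeta,v)f^*_{\delta\zeta}(v-x)\,dv\,d\lambda_1(\zeta)
$$
has norm at most $C$. By (B.1), $\Lambda_x^1\Phi_1(y)=\Psi(y-x)$.

**Step 3: the tail.** Choose $\eta\in C_c^\infty(-\frac34,\frac34)$ whose integer translates sum to one, and put
$$
\chi(y)=\sum_{l\in\mathbb Z^d,\ |l|^2\le d}\ \prod_{i=1}^d\eta(y_i-l_i).
$$
Then $\chi(0)=1$, and $\chi(y)=0$ for $|y|\ge2\sqrt d$.

For $g(y)=\int\hat g(\xi)e^{i\xi\cdot y}d\xi$, write $\|g\|_{\mathcal F}=\int|\hat g(\xi)|(1+|\xi|)^md\xi$. This norm is submultiplicative on tensor products. For a function of one variable supported in an interval of length $2$, it is at most $C\|g\|_{C^{m+2}}$.

Let $|\arg w|\le\pi\theta$ and $b=\operatorname{Re}w\ge1$, so that $|w|\le Cb$. For $l\in\mathbb Z$, we have $|s|\ge|l|/4$ on the support of $\eta(s-l)$. Hence
$$
\|\eta(s-l)e^{-ws^2}\|_{\mathcal F}\le C\big(b(1+|l|)\big)^{m+2}e^{-bl^2/16}.
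$$
Summing the tensor products over $l\in\mathbb Z^d$ with $|l|^2>d$ gives
$$
\|(1-\chi)e^{-w|y|^2}\|_{\mathcal F}\le\big(Cb^{m+2}e^{-b/32}\big)^d.
$$
Choose $\kappa$ so that the right side is at most $e^{-2d}$ for all $b\ge\kappa$.

Now represent $\Psi$ by the measure $\lambda_d$. Its total variation is at most $Ce^d$, and $\operatorname{Re}(\delta\zeta)\ge\kappa$ on its support. Thus $g=(1-\chi)\Psi$ satisfies $\|g\|_{\mathcal F}\le Ce^{-d}$.

**Step 4: exact cancellation.** Define $\Phi_2(y)(\xi)=e^{i\xi\cdot y}$ in $L^q(|\hat g|\,d\xi)$. Its derivatives up to order $k+1$ have norm at most $Ce^{-d/q}$. The functional
$$
\Lambda_x^2H=\int H(\xi)e^{-i\xi\cdot x}\hat g(\xi)\,d\xi
$$
has norm at most $C$, and $\Lambda_x^2\Phi_2(y)=g(y-x)$.

Set $\Phi=(\Phi_1,\Phi_2)$ and $\Lambda_x=(\Lambda_x^1,-\Lambda_x^2)$. Then $\Phi$ has the required derivative bounds, $\|\Lambda_x\|\le C$, and
$$
\Lambda_x\Phi(y)=(\chi\Psi)(y-x).
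$$
This equals $1$ at $y=x$ and vanishes for $|y-x|\ge2\sqrt d$, which proves the distance bound. ∎

## Appendix C. Proofs for the upper bounds

### C.1 Proof of Lemma 3.3

Write $u=u'+Tx+u''$, where $u'$ consists of the first $d$ coordinates and $u''$ of those beyond $d+N$. Then $\|u''\|_{L^p_\mu}\le C\varepsilon$.

Round each of $\xi_1,\dots,\xi_d$ to the nearest point of $\varepsilon\mathbb Z\cap[-d,d]$. This replaces $u'$ by an element $[u']$ of a set $\Gamma$ with $|\Gamma|\le e^{Cd\log d}$. Since $\sum_j\sigma_j^2<\infty$, we have $\|u'-[u']\|_{L^p_\mu}\le C\varepsilon$.

Take $Z=\Gamma+TS$. If $\mathcal G\in\mathsf U(\mathcal Y)$ vanishes on $Z$, then for each $v\in\Gamma$ the map $F_v(x)=\mathcal G(v+Tx)$ is admissible and vanishes on $S$. As $\mathcal G$ is $1$-Lipschitz and $x$ is independent of $u'$,
$$
\|\mathcal G\|_{L^p_\mu}\le C\varepsilon+\max_{v\in\Gamma}\|F_v\|_p.
$$
It remains to prove that every admissible $F$ satisfies
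$$
\|F\|_p\le C(\|F\|_1+\varepsilon).\tag{C.1}
$$

As for polynomial moment inequalities [12], we use the four-function localization theorem [11, Section 2]. It concerns inequalities
$$
\Big(\int f_1\Big)^a\Big(\int f_2\Big)^b\le\Big(\int f_3\Big)^a\Big(\int f_4\Big)^b
$$
with $a,b>0$ and continuous $f_i\ge0$ on $\mathbb R^N$. Such an inequality holds on every convex body if it holds on every segment with weight $\ell^{N-1}$, where $\ell$ is affine and nonnegative.

For $p>1$, let $\varrho$ be the Gaussian density and $G=\|F\|+\varepsilon$. Take $f_1=G^p\varrho$, $f_2=\varrho$, $f_3=f_4=CG\varrho$, $a=1/p$ and $b=1-1/p$. This reduces (C.1) to the same inequality for a probability measure $\nu$ on a segment whose density in arc length is $e^{-W}$ with $W''\ge1$.

Place the origin at the mean of $\nu$, and let $\varsigma^2$ be its variance. We use three standard one-dimensional facts. First, $\varsigma\le1$ because $W''\ge1$. Second, log-concavity gives $\int|s|^j\,d\nu\le C_j\varsigma^j$. Third, it gives a density at least $c/\varsigma$ on $[-c\varsigma,c\varsigma]$.

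Let $P(s)=\sum_{j<k}a_js^j$ be the Taylor polynomial of $F$ on the segment. Then $\|F-P\|_{L^p(\nu)}\le C\|T\|^k\le C\varepsilon$. Each $a_j\varsigma^j$ is the average over $[-c\varsigma,c\varsigma]$ of $P$ times a bounded scalar function. So $\|a_j\|\varsigma^j\le C\|P\|_{L^1(\nu)}$, and hence $\|P\|_{L^p(\nu)}\le C\|P\|_{L^1(\nu)}$. This proves (C.1). ∎

### C.2 Proof of Proposition 3.4

Let $\nu_i$ be the empirical measure of $z_{i1},\dots,z_{iR}$. Let $\pi_i$ be the law of $d^{-1/2}\sum_{j\ne i}z_j$, where the $z_j$ are independent, with law $\nu_j$ for $j<i$ and law $\gamma$ for $j>i$. Replacing the summands one at a time shows that, if $f$ vanishes on $S$,
$$
\int f\,d\gamma=\sum_{i=1}^d\iint f(x+z/\sqrt d)\,(\gamma-\nu_i)(dz)\,\pi_i(dx).\tag{C.2}
$$

Let $\mathbf a$ range over the $L\le(N+1)^k$ multi-indices of order less than $k$. Put
$$
m_{\mathbf a}(z)=1_{|z|\le N}\,\frac{(z/\sqrt d)^{\mathbf a}}{\mathbf a!},
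$$
so that $|m_{\mathbf a}|\le N^k$. Define
$$
E_F(x,z)=F(x+z/\sqrt d)-\sum_{\mathbf a}m_{\mathbf a}(z)\,\partial^{\mathbf a}F(x),
$$
$$
\Delta_{i\mathbf a}h(x)=\int m_{\mathbf a}(z)\,h(x+z/\sqrt d)\,(\gamma-\nu_i)(dz).
$$
With $\bar\pi_i=\pi_i\otimes(\gamma+\nu_i)$, the two seminorms are given by
$$
A_S(F)^q=\frac1d\sum_i\int\Big\|\frac d\varepsilon E_F\Big\|^qd\bar\pi_i+\frac1{dL}\sum_{i,\mathbf a}\int\|\partial^{\mathbf a}F\|^q\,d\pi_i,
$$
$$
B_S(h)^{q'}=\frac1d\sum_i\int\|h(x+z/\sqrt d)\|^{q'}d\bar\pi_i+\frac1{dL}\sum_{i,\mathbf a}\int\Big\|\frac{dL}\varepsilon\Delta_{i\mathbf a}h\Big\|^{q'}d\pi_i .
$$
For $q'=\infty$, $B_S(h)$ is the largest of the corresponding essential suprema.

**(i)** Apply (C.2) to $f=\langle F,h\rangle$ and insert the definition of $E_F$. This gives
$$
\int\langle F,h\rangle\,d\gamma=\sum_i\iint\langle E_F(x,z),h(x+z/\sqrt d)\rangle(\gamma-\nu_i)(dz)\,\pi_i(dx)+\sum_{i,\mathbf a}\int\langle\partial^{\mathbf a}F,\Delta_{i\mathbf a}h\rangle\,d\pi_i.
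$$
Hölder's inequality proves the claim.

**(ii)** Every admissible $F$ satisfies $\|\partial^{\mathbf a}F\|\le1$ and
$$
\|E_F(x,z)\|\le e(z):=d^{-k/2}\|Tz\|^k+1_{|z|>N}.
$$
Moreover $\|e\|_q\le Cd^{-k/2}\tau^k=C\varepsilon/d$. Define $S$ to be regular if
$$
\frac1d\sum_i\int e^q\,d\nu_i\le10\|e\|_q^q.
$$
This event has probability at least $0.9$ and implies $A_S(F)\le C$.

**(iii)** After averaging over the array, $x+z/\sqrt d$ has law $\gamma$ under both $\pi_i\otimes\gamma$ and $\pi_i\otimes\nu_i$. The first term of $B_S(h)^{q'}$ therefore has expectation $2\|h\|_{q'}^{q'}$.

For fixed $x$, $\Delta_{i\mathbf a}h(x)$ is a centered average of $R$ independent variables. Also, $\pi_i$ is independent of $\nu_i$. The Marcinkiewicz–Zygmund inequality gives
$$
\Big(\mathbb E\int|\Delta_{i\mathbf a}h|^{q'}d\pi_i\Big)^{1/q'}\le CN^kR^{-\min\{1/2,\,1/q\}}\|h\|_{q'}.
$$
If $R$ is a large power of $d$, the right side is at most $\varepsilon\|h\|_{q'}/(dL)$, as required.

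**(iv)** The function $\Delta_{i\mathbf a}h$ is $4\sqrt dN^k$-Lipschitz and vanishes for $|x|>3N$. To bound it by $\varepsilon/(dL)$ everywhere, it suffices to bound it by half that amount on a net of at most $e^{CN\log d}$ points.

At each point, Hoeffding's inequality bounds the probability of failure by $2\exp(-Rd^{-C})$. A union bound over the net, $i$ and $\mathbf a$ succeeds when $R$ is a large power of $d$. ∎

### C.3 Proof of Lemma 3.5

The Mazur map $g\mapsto\tilde g=\operatorname{sgn}(g)|g|^{q/2}$ is a uniform homeomorphism between the unit spheres of $L^q$ and $L^2$. Its moduli depend only on $q$, and not on the measure space [5, Theorem 9.1]. Choose $\delta>0$ such that $\|\tilde g-\tilde g_1\|_2\le\delta$ implies $\|g-g_1\|_q\le1/4$ for unit vectors $g,g_1$.

Let $\Pi_j$ be the projection onto the Hermite polynomials of degree $j$. For $\phi=d^{-1/2}$ and $j>d$ we have $\cos^j\phi\le e^{-1/2}$. Thus
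$$
\mathbb E|\tilde g(x_\phi)-\tilde g(x)|^2=2\sum_j(1-\cos^j\phi)\|\Pi_j\tilde g\|_2^2\ge\tfrac12\operatorname{dist}_{L^2}(\tilde g,\mathcal P_d)^2.
$$
Now use uniform continuity of the Mazur map on $L^q(\gamma\otimes\gamma)$. It gives $0<\eta\le1/8$, depending only on $q$, such that every element of
$$
\mathcal K=\{g:\|g\|_q=1,\ \omega(g)\le\eta\}
$$
has $\tilde g$ within $\delta/4$ of the $L^2$ unit ball of $\mathcal P_d$. That ball is covered by $e^{CM}$ sets of diameter $\delta/2$. Hence $\mathcal K$ contains a $\frac14$-net of at most $e^{CM}$ points.

For each net point $g_1$, choose $h_1$ with $\|h_1\|_{q'}=1=\int g_1h_1\,d\gamma$, and put
$$
h(x)=\chi(x)\,\mathbb E_{x'}h_1(x_\phi).
$$
Here $0\le\chi\le1$ is $1$-Lipschitz, equals $1$ for $|x|\le N$ and vanishes for $|x|\ge2N$. Let $\mathcal H$ consist of these functions. They are continuous, and $\|h\|_{q'}\le1$. When $q=1$, they are bounded by $1$, and Gaussian integration by parts gives the Lipschitz bound $1+\cot\phi\le2\sqrt d$.

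Let $g\in\mathcal K$ with $\|g-g_1\|_q\le1/4$. The pair $(x,x_\phi)$ is exchangeable, so
$$
\int gh\,d\gamma\ge\int gh_1\,d\gamma-2\omega(g)\ge\tfrac34-2\eta\ge\tfrac12.
$$
This proves the inequality on $\mathcal K$. For unit vectors outside $\mathcal K$ it holds with $C=1/\eta$, and homogeneity finishes the proof. ∎

### C.4 Proof of Lemma 3.6

For every $\phi$, the vector $x_\phi-x$ is a centered Gaussian with covariance at most $\phi^2I$. Taylor expansion at $x$ gives, in $L^q(\gamma\otimes\gamma;\mathcal Y)$,
$$
F(x_\phi)=\sum_{i+j<k}(\cos\phi-1)^i(\sin\phi)^jF_{ij}(x,x')+O\big((\tau|\phi|)^k\big).\tag{C.3}
$$
Here $F_{ij}=D^{i+j}F(x)[x^{\otimes i},x'^{\otimes j}]/(i!\,j!)$ has norm at most $C$.

Let $\omega_r$ be the $r$-th uniform modulus of smoothness of the map $\phi\mapsto F(x_\phi)$. By rotation invariance, the norms of its differences do not depend on the base point. So (C.3) gives
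$$
\omega_r(b)\le C_r\big((\tau b)^k+b^r\big).
$$
We also have $\omega_r\le2^r\|F\|_q$.

Marchaud's inequality [7, Chapter 2, Section 8] states that $\omega_1(\phi)\le C_r\phi\int_\phi^\infty\omega_r(s)s^{-2}\,ds$. It applies to Banach-valued maps by composition with linear functionals. Splitting the integral at $b\ge\phi$ gives
$$
\omega_1(\phi)\le C_r\big((\tau b)^k+b^r\big)+C_r\frac\phi b\|F\|_q.
$$
Take $r=2\lceil k\alpha\rceil$, $\phi=d^{-1/2}$, and $b$ a large multiple of $\phi$. Then $\omega_1(\phi)\le\eta\|F\|_q+C_\eta d^{-k\alpha}$. The remaining term in $\omega(F)$ is at most $\gamma\{|x|>N\}^{1/q}\le\varepsilon$. ∎

### C.5 Proof of Lemma 3.7

Let $P_z=\sum_je^{-jz}\Pi_j$ be the Ornstein–Uhlenbeck semigroup. We use two facts, both independent of $N$.

- $P_z$ is a contraction on complex $L^q(\gamma)$ for $|\arg z|<\pi/2-\pi\theta_q$ [16].
- $\|\Pi_j\|_{q\to q}\le e^{c_qj}$, by hypercontractivity [10, Chapter 5].

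A bounded operator on real $L^q(\gamma)$ acts with the same norm on $L^q(\gamma;\mathcal Y)$ when $\mathcal Y$ is a quotient of $L^q$. To see this, lift a simple function to $L^q$, apply Fubini's theorem, and pass back to the quotient.

**Step 1: differences.** For $\cos\phi=e^{-s}$ with $0\le\phi<\pi/2$, we have $P_sF(x)=\mathbb E_{x'}F(x_\phi)$ and $\phi^2\le2s$. Averaging (C.3) over $x'$ removes the terms with odd $j$. So $P_sF$ is a polynomial in $e^{-s}$ of degree less than $k$, with coefficients bounded in $L^q$, plus an error $O(\tau^ks^{k/2})$. Taking mixed differences gives, for $0\le s_i\le t$,
$$
\Big\|\prod_{i=1}^r(I-P_{s_i})F\Big\|_q\le C_r(\tau^kt^{k/2}+t^r).\tag{C.4}
$$

**Step 2: the multiplier.** Take $\psi$ from Lemma A.1 with $\rho=1-2\theta_q$ and $m=1$. Set $t=(c_q+2)d^{-\rho}$ and
$$
W=\int P_{t\zeta}\,d\lambda_1(\zeta),\qquad
K=\int\zeta\int_0^1P_{st\zeta}\,ds\,d\lambda_1(\zeta),\qquad
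\bar P=\frac1t\int_0^tP_s\,ds.
$$
By the first fact, $W$ and $K$ have norm at most $C$ on $L^q(\gamma)$. On Hermite degree $j$ they act by the real numbers $\psi(tj)$ and $(1-\psi(tj))/(tj)$, the latter read as $-\psi'(0)$ when $j=0$. Comparing eigenvalues gives
$$
I-W=(I-W)(I-\bar P)+K(I-P_t).
$$
All these operators commute, and $I-\bar P$ is an average of the operators $I-P_s$ with $s\le t$. Raise the identity to the power $r=\lceil k\alpha/\rho\rceil$ and apply (C.4). We obtain
$$
\|(I-W)^rF\|_q\le C(\tau^kt^{k/2}+t^r)\le Cd^{k\theta_q-k\alpha}.\tag{C.5}
$$

**Step 3: truncation.** The operator $I-(I-W)^r$ has norm at most $C$ and eigenvalues $v_j=1-(1-\psi(tj))^r$. Since $\psi$ is bounded, Lemma A.1 with $b=d$ gives
$$
|v_j|\le C|\psi(tj)|\le Ce^{d-(c_q+2)j}.
$$
By the second fact, $\sum_{j>d}|v_j|\,\|\Pi_j\|_{q\to q}\le Ce^{-d}$.

Thus $V=\sum_{j\le d}v_j\Pi_j$ is within $Ce^{-d}$ of $I-(I-W)^r$ in operator norm. It has a symmetric polynomial kernel, range in $\mathcal P_d$, and norm at most $C$. Together with (C.5), this proves the lemma. ∎
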